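\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\U}{\mathcal{U}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Second-order optimality conditions for a bilinear controlled wave equation on an infinite horizon: a short proof for $n\le4$ and a counterexample for $n\ge5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the infinite-horizon control problem of El Mezegueldy and Dardour for a damped wave equation on a smooth bounded domain of $\mathbb{R}^n$. The control acts as a potential, obeys box constraints, and has a quadratic cost. Their main theorem asserts that a stationary control at which the Hessian is coercive on the critical cone is a strict local minimizer with quadratic growth. We give a short proof for $n\le4$, based on an exact expansion of the cost, interpolation, and Rellich's theorem; for $n=4$ we also use a known Strichartz estimate. The proof gives growth in an $L^2$ neighborhood, with an explicit constant. The theorem was stated for all $n$, but a counterexample shows that it is false for every $n\ge5$. In those dimensions it holds if the state and the adjoint state belong to $L^3(0,\infty;L^{2n}(\Omega))$. The first- and second-order necessary conditions are proved in every dimension.

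\medskip
\noindent\textbf{Keywords:} Bilinear control, damped wave equation, critical cone, quadratic growth.

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification:} 49K20, 49J20, 35L05
\end{abstract}

\section{Introduction}

This paper is concerned with local optimality in the bilinear control of a damped wave equation on an unbounded time interval. The equation models a vibrating structure whose stiffness is modulated by the control. Since the resulting optimization problem is not convex, second-order information is needed to recognize its local minimizers.

We work in the setting of El Mezegueldy and Dardour \cite{ED}. Let $\Omega\subset\mathbb{R}^n$ be a bounded domain with smooth boundary, and put $Q:=(0,\infty)\times\Omega$ and $\Sigma:=(0,\infty)\times\partial\Omega$. The state $y_u$ of a control $u$ solves
\begin{equation}\label{eq:state}
\begin{cases}
\ddot y+\dot y=\Delta y+uy+f & \text{in } Q,\\
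y=0 & \text{on } \Sigma,\\
y(0)=y_0,\quad \dot y(0)=y_1 & \text{in } \Omega.
\end{cases}
\end{equation}
With $\Uad:=\{u\in L^\infty(Q):\alpha\le u\le\beta\text{ a.e.}\}$, the problem is
\begin{equation}\label{P}\tag{P}
\min_{u\in\Uad}J(u),\qquad J(u):=\frac12\int_Q\bigl(|y_u-y_d|^2+\gamma|u|^2\bigr)\dd x\dd t .
\end{equation}
The standing assumptions are those of \cite{ED}:
\begin{itemize}
\item $y_0\in H_0^1(\Omega)$, $y_1\in L^2(\Omega)$ and $\gamma>0$;
\item $f,y_d\in L^2(Q)\cap L^\infty(0,\infty;L^2(\Omega))$;
\item $\alpha\le\beta$ belong to the control space $\U:=L^2(0,\infty;L^\infty(\Omega))\cap L^\infty(Q)$.
\end{itemize}

The main result of \cite{ED} is the sufficient condition in Theorem~5.3 of that paper. It says that if $\bar u$ satisfies the first-order condition and $J''(\bar u)$ is $L^2$-coercive on the critical cone, then $J$ grows quadratically on a $\U$-neighborhood of $\bar u$ in $\Uad$. No restriction is placed on $n$. We cannot prove the statement in that generality, because it is false. We prove it in exactly the dimensions in which it is true:
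\begin{itemize}
\item For $n\le4$ it holds with no additional hypothesis, and even in an $L^2(Q)$-neighborhood (Theorem~\ref{thm:sufficient}).
\item For every $n\ge5$, every $\Omega$ and every $\gamma>0$, there are data for which it fails (Theorem~\ref{thm:counter}). It can be restored by an integrability assumption on the state and the adjoint state (Remark~\ref{rem:high}).
\end{itemize}

The difficulty is that $J$ is smooth on $\U$, whereas coercivity is measured in $L^2(Q)$. The argument in \cite{ED} normalizes a sequence of directions in $L^2(Q)$ and then treats it as bounded in $\U$. It also applies the coercivity assumption to these directions, which need not be critical. Neither step is justified, and we use no result of \cite{ED}.

Our method avoids Taylor remainders. Because the equation is bilinear, the increment of $J$ is given by an exact formula with a single indefinite quadratic term. For $n\le4$ this term is controlled by the $L^3(0,\infty;L^6(\Omega))$ norms of the state and the adjoint state. Both functions may then be replaced by compactly supported continuous ones, and Rellich's theorem applies. This one approximation handles the infinite horizon and the unboundedness of the states together. No implicit function theorem, no Lipschitz estimate for the adjoint state, and no continuity estimate for $J''$ is needed.

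Several ingredients come from earlier work. An exact expansion of the cost and a truncation of critical directions appear, for scalar controls on a finite horizon, in Aronna, Bonnans and Kr\"oner \cite[Proposition~3.1 and Theorem~3.3]{ABK}. The concluding contradiction argument is the classical one for Legendre forms; see Bonnans and Shapiro \cite{BS}, and Christof and Wachsmuth \cite{CW} for a general framework. Quadratic growth in $L^2$ neighborhoods was obtained by Casas and Tr\"oltzsch \cite{CT}, and for a degenerate bilinear equation by Kenne, Djomegne and Zongo \cite{KDZ}. Kunisch and Meinlschmidt \cite{KM} used Strichartz estimates in the second-order analysis of a semilinear wave equation in three dimensions. The energy multiplier and the approximation of weights used below are also standard devices. The more recent paper \cite{ED2} treats scalar controls on a finite horizon, where the dimension plays no role. We have not found the threshold between $n=4$ and $n=5$ in the literature.

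Section~\ref{sec:state} contains the estimates for the state equation, and Section~\ref{sec:diff} the adjoint equation and the expansion of the cost. Existence and first-order conditions are treated in Section~\ref{sec:first}. Section~\ref{sec:second} proves the second-order conditions and constructs the counterexample, and Section~\ref{sec:conclusion} concludes.

\section{Well-posedness and regularity of the state equation}\label{sec:state}

This section proves the linear estimate on which the rest of the paper depends.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_Q$ and $(\cdot,\cdot)_Q$ for those of $L^2(Q)$. The space $L^pL^q:=L^p(0,\infty;L^q(\Omega))$ consists of the measurable functions on $Q$ with finite mixed norm. With this reading $\Uad$ is a bounded subset of $\U$, as is used throughout \cite{ED}. Note that $\|u\|_Q\le|\Omega|^{1/2}\|u\|_{\U}$.

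For $u\in\U$ and $F\in L^1_{\mathrm{loc}}([0,\infty);L^2(\Omega))$, consider
\begin{equation}\label{eq:linear}
\ddot y+\dot y-\Delta y-uy=F\quad\text{in }Q,\qquad y=0\quad\text{on }\Sigma .
\end{equation}
The terms $\dot y$ and $uy$ are bounded perturbations of the wave equation. Hence, for initial data in $H_0^1(\Omega)\times L^2(\Omega)$, there is a unique weak solution in $C([0,\infty);H_0^1(\Omega))\cap C^1([0,\infty);L^2(\Omega))$, and the usual energy identities hold. We put
\[
N_y(t):=\bigl(\|\dot y(t)\|^2+\|\nabla y(t)\|^2\bigr)^{1/2}.
\]

For $n=4$ only, we use the following estimate of Blair, Smith and Sogge \cite[Theorem~1.1 and (3.3)]{BSS}. If $\Omega\subset\mathbb{R}^4$ is smooth and bounded, then finite-energy solutions of the Dirichlet problem satisfy
\begin{equation}\label{eq:BSS}
\|y\|_{L^3(0,1;L^6(\Omega))}\le C\bigl(N_y(0)+\|\ddot y-\Delta y\|_{L^1(0,1;L^2(\Omega))}\bigr).
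\end{equation}

\begin{lemma}\label{lem:energy}
Let $\|u\|_{\U}\le R$ and let $y$ solve \eqref{eq:linear}. There are $\omega=\omega(\Omega)>0$ and $C=C(\Omega,R)$ such that
\begin{equation}\label{eq:decay}
N_y(t)\le Ce^{-\omega t}N_y(0)+C\int_0^te^{-\omega(t-s)}\|F(s)\|\dd s .
\end{equation}
Moreover, for $p\in\{1,2\}$ and $2\le r\le\infty$,
\begin{align}
\|N_y\|_{L^r(0,\infty)}&\le C\bigl(N_y(0)+\|F\|_{L^pL^2}\bigr),\label{eq:Lr}\\
\|y\|_{L^3L^6}&\le C\bigl(N_y(0)+\|F\|_{L^pL^2}\bigr)\qquad\text{if }n\le4.\label{eq:L3L6}
\end{align}
\end{lemma}

\begin{proof}
By Poincar\'e's inequality, $E:=\|\nabla y\|^2+\frac12\|\dot y\|^2+\frac12\|\dot y+y\|^2$ is comparable to $N_y^2$. The multiplier $2\dot y+y$ gives $E'+N_y^2=\langle uy+F,2\dot y+y\rangle$. Thus, with constants depending only on $\Omega$,
\[
E'\le\bigl(-4\omega+c\|u(t)\|_{L^\infty}\bigr)E+c\|F\|E^{1/2}
\le\bigl(-2\omega+c'\|u(t)\|_{L^\infty}^2\bigr)E+c\|F\|E^{1/2}.
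\]
Since $\int_0^\infty\|u(t)\|_{L^\infty}^2\dd t\le R^2$, Gr\"onwall's lemma for $E^{1/2}$ gives \eqref{eq:decay}. Young's convolution inequality then gives \eqref{eq:Lr}.

For $n\le3$, \eqref{eq:L3L6} follows from \eqref{eq:Lr} and $H_0^1(\Omega)\subset L^6(\Omega)$. For $n=4$, put
\[
F_j:=\int_j^{j+1}\|F(t)\|\dd t,\qquad m_j:=e^{-\omega j}N_y(0)+\sum_{i=0}^je^{-\omega(j-i)}F_i .
\]
On $[j,j+1]$ we have $N_y\le Cm_j$ and $\|\ddot y-\Delta y\|\le\|F\|+CN_y$. Hence \eqref{eq:BSS} yields $\|y\|_{L^3(j,j+1;L^6(\Omega))}\le Cm_j$. Take $\ell^3$ norms, and use Young's inequality and $\|(F_j)\|_{\ell^p}\le\|F\|_{L^pL^2}$.
\end{proof}

In particular, $y_u\in H^1(Q)\cap L^\infty L^2$, so $J$ is finite on $\U$. Let $G_uF$ denote the solution of \eqref{eq:linear} with zero initial data. By \eqref{eq:Lr}, $G_u$ is bounded from $L^2(Q)$ to $H^1(Q)$, uniformly for $u$ in bounded subsets of $\U$.

\section{Differentiability analysis}\label{sec:diff}

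We now introduce the adjoint state and compute the increment of the cost. The dimension is arbitrary in this section and the next.

\subsection{The adjoint equation}

Let $G_u^*$ be the adjoint of $G_u$ as an operator on $L^2(Q)$.

\begin{lemma}\label{lem:adjoint}
For $F\in L^2(Q)$, the function $\psi=G_u^*F$ is the only weak solution with bounded energy of
\begin{equation}\label{eq:backward}
\ddot\psi-\dot\psi-\Delta\psi-u\psi=F\quad\text{in }Q,\qquad\psi=0\quad\text{on }\Sigma .
\end{equation}
It satisfies $N_\psi(t)\to0$ as $t\to\infty$, and it obeys \eqref{eq:Lr} and, if $n\le4$, \eqref{eq:L3L6}, with the initial term omitted.
\end{lemma}

\begin{proof}
If $F=0$ for $t>T$, integration by parts identifies $G_u^*F$ with the solution of \eqref{eq:backward} that vanishes for $t\ge T$. The substitution $t\mapsto T-t$ turns \eqref{eq:backward} into an equation of the form \eqref{eq:linear}, so Lemma~\ref{lem:energy} gives the bounds, independently of $T$. For general $F$, these bounds show that $G_u^*(F\mathbf 1_{t<T})$ converges in the energy norm, uniformly in $t$, as $T\to\infty$. The equation, the bounds and the decay pass to the limit. Finally, if $F=0$ and $N_\psi$ is bounded, then \eqref{eq:decay} gives $N_\psi(t)\le Ce^{-\omega(T-t)}N_\psi(T)\to0$ as $T\to\infty$.
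\end{proof}

Thus $\phi_u:=G_u^*(y_u-y_d)$ is the adjoint state of \cite{ED}.

\subsection{Differentiability of the cost functional}

Given $\bar u\in\U$, we write $\bar y:=y_{\bar u}$, $\bar\phi:=\phi_{\bar u}$, and
\[
g:=\bar\phi\bar y+\gamma\bar u,\qquad
\HH(h,z):=\gamma\|h\|_Q^2+\|z\|_Q^2+2\int_Q\bar\phi\,h\,z .
\]

\begin{proposition}\label{prop:expansion}
For all $\bar u,u\in\U$, with $v:=u-\bar u$,
\begin{equation}\label{eq:exact}
J(u)-J(\bar u)=\int_Qgv+\frac12\HH\bigl(v,G_u(\bar yv)\bigr).
\end{equation}
Moreover, $J$ is of class $C^\infty$ on $\U$, and
\begin{equation}\label{eq:derivatives}
J'(\bar u)[h]=\int_Qgh,\qquad J''(\bar u)[h,h]=\HH\bigl(h,G_{\bar u}(\bar yh)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Subtracting the state equations shows that $w:=y_u-\bar y$ satisfies
\begin{equation}\label{eq:difference}
w=G_u(\bar yv)=G_{\bar u}(\bar yv+vw).
\end{equation}
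Hence $(\bar y-y_d,w)_Q=(\bar\phi,\bar yv+vw)_Q$, and expanding the two squares in $J$ gives \eqref{eq:exact}.

For small $\|v\|_{\U}$, \eqref{eq:difference} gives the Neumann series $y_u=\sum_{j\ge0}(G_{\bar u}M_v)^j\bar y$ in $L^2(Q)$, where $M_v$ is multiplication by $v$. So $u\mapsto y_u$ and $J$ are analytic, and $\|w-G_{\bar u}(\bar yv)\|_Q=O(\|v\|_{\U}^2)$. Inserting this in \eqref{eq:exact} gives \eqref{eq:derivatives}.
\end{proof}

\section{Existence and first-order optimality conditions}\label{sec:first}

The existence result is included for completeness and is not used later.

\begin{proposition}
Problem \eqref{P} has a solution.
\end{proposition}

\begin{proof}
Along a subsequence of a minimizing sequence, $u_k\rightharpoonup u\in\Uad$ in $L^2(Q)$ and $y_{u_k}\rightharpoonup y$ in $H^1(Q)$. Rellich's theorem and the uniform bound on $u_k$ give $u_ky_{u_k}\rightharpoonup uy$ in $L^2(Q)$. Let $y^\circ$ be the state of the zero control. Passing to the limit in $y_{u_k}=y^\circ+G_0(u_ky_{u_k})$ shows that $y=y_u$. Weak lower semicontinuity of the norm finishes the proof.
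\end{proof}

Local minimality is understood in the norm of $\U$. We call $\bar u\in\Uad$ \emph{stationary} if
\begin{equation}\label{eq:VI}
\int_Qg\,(u-\bar u)\ge0\qquad\text{for all }u\in\Uad .
\end{equation}

\begin{proposition}[First-order necessary conditions]\label{prop:first}
Every local minimizer is stationary. If $\bar u$ is stationary, then $\bar u=\alpha$ a.e.\ on $\{g>0\}$ and $\bar u=\beta$ a.e.\ on $\{g<0\}$. Equivalently, $\bar u$ is the pointwise projection of $-\bar\phi\bar y/\gamma$ onto $[\alpha,\beta]$.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:derivatives} and the convexity of $\Uad$. For the second, test \eqref{eq:VI} with the control equal to $\alpha$ on $\{g>0\}$, to $\beta$ on $\{g<0\}$, and to $\bar u$ elsewhere. The integrand is nonpositive, so it vanishes a.e.
\end{proof}

\section{Second-order optimality conditions}\label{sec:second}

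Let $\bar u$ be stationary, and consider the sign conditions
\begin{equation}\label{eq:sign}
h\ge0\ \text{ a.e.\ on }\{\bar u=\alpha\},\qquad h\le0\ \text{ a.e.\ on }\{\bar u=\beta\}.
\end{equation}
The critical cone of \cite{ED} and its $L^2$ counterpart are
\begin{align*}
\CC(\bar u)&:=\{h\in\U:\ h\text{ satisfies \eqref{eq:sign} and }J'(\bar u)[h]=0\},\\
\K&:=\{h\in L^2(Q):\ h\text{ satisfies \eqref{eq:sign} and }gh=0\text{ a.e.}\}.
\end{align*}
By Proposition~\ref{prop:first}, \eqref{eq:sign} implies $gh\ge0$ a.e. Hence $\CC(\bar u)=\K\cap\U$. For $h\in\K$ and $m\in\mathbb{N}$, let $h^m$ be the pointwise projection of $h$ onto $[m(\alpha-\bar u),m(\beta-\bar u)]$. This interval contains $0$ and its endpoints belong to $\U$. Together with \eqref{eq:sign}, this gives
\begin{equation}\label{eq:trunc}
h^m\in\CC(\bar u),\qquad\bar u+h^m/m\in\Uad,\qquad|h^m|\le|h|,\qquad h^m\to h\ \text{ a.e.}
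\end{equation}

\subsection{Necessary conditions}

\begin{theorem}[Second-order necessary conditions]
In any dimension, a local minimizer $\bar u$ satisfies $J''(\bar u)[h,h]\ge0$ for all $h\in\CC(\bar u)$.
\end{theorem}

\begin{proof}
By \eqref{eq:trunc}, $\bar u+\varepsilon h^m$ is admissible for $0\le\varepsilon\le1/m$, and $J'(\bar u)[h^m]=0$. Hence $J''(\bar u)[h^m,h^m]\ge0$. Since $h\in\U$, dominated convergence shows that $h^m$, $\bar yh^m$ and $\bar\phi h^m$ converge in $L^2(Q)$ to $h$, $\bar yh$ and $\bar\phi h$. Now pass to the limit in \eqref{eq:derivatives}.
\end{proof}

\subsection{Sufficient conditions for \texorpdfstring{$n\le4$}{n <= 4}}

We use the Riesz--Thorin theorem for mixed norms \cite{BP}. It states that a linear operator bounded from $L^{p_i}L^{q_i}$ to $L^{r_i}L^{s_i}$ for $i=0,1$, with exponents in $[1,\infty]$, is bounded between the spaces whose reciprocal exponents are the averages of the given ones. The resulting bound depends only on the two given bounds.

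\begin{lemma}\label{lem:compact}
Let $n\le4$, $X:=L^3L^6$ and $a,b\in X$. For $u\in\Uad$, the operator $G_u$ extends continuously to $L^{6/5}L^{3/2}$, and for $h\in L^2(Q)$,
\begin{equation}\label{eq:weighted}
\|G_u(ah)\|_Q\le C\|a\|_X\|h\|_Q,\qquad\|b\,G_u(ah)\|_Q\le C\|a\|_X\|b\|_X\|h\|_Q,
\end{equation}
with $C$ independent of $u$. Suppose that $u_k,\bar u\in\Uad$, and that $u_k\to\bar u$ and $h_k\rightharpoonup h$ in $L^2(Q)$. Then $z_k:=G_{u_k}(ah_k)$ and $z:=G_{\bar u}(ah)$ satisfy
\[
z_k\rightharpoonup z\quad\text{and}\quad bz_k\to bz\qquad\text{in }L^2(Q).
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:energy} and~\ref{lem:adjoint}, both $G_u$ and $G_u^*$ are bounded from $L^1L^2$ to $L^3L^6$. By duality, $G_u$ is also bounded from $L^{3/2}L^{6/5}$ to $L^\infty L^2$. Interpolation gives
\[
G_u:L^{6/5}L^{3/2}\to L^6L^3 .
\]
By \eqref{eq:Lr} with $r=6$ and $H_0^1(\Omega)\subset L^3(\Omega)$, the operator $G_u^*$ is bounded from $L^2(Q)$ to $L^6L^3$. So $G_u$ is also bounded from $L^{6/5}L^{3/2}$ to $L^2(Q)$. All these bounds are uniform on $\Uad$. Now \eqref{eq:weighted} follows from H\"older's inequality, in the forms $X\cdot L^2(Q)\subset L^{6/5}L^{3/2}$ and $X\cdot L^6L^3\subset L^2(Q)$.

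By \eqref{eq:weighted} and density, it suffices to prove the convergence for $a,b\in C_c(Q)$. In that case
\[
z_k=G_{\bar u}\bigl(ah_k+(u_k-\bar u)z_k\bigr).
\]
The sequence $(u_k-\bar u)z_k$ is bounded in $L^2(Q)$ and tends to $0$ in $L^1(Q)$, so it tends weakly to $0$ in $L^2(Q)$. Therefore $z_k\rightharpoonup z$ in $H^1(Q)$, and Rellich's theorem gives $bz_k\to bz$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Second-order sufficient conditions]\label{thm:sufficient}
Let $n\le4$. Let $\bar u\in\Uad$ satisfy \eqref{eq:VI}, and suppose that for some $\mu>0$,
\begin{equation}\label{eq:SSC}
J''(\bar u)[h,h]\ge\mu\|h\|_Q^2\qquad\text{for all }h\in\CC(\bar u).
\end{equation}
Then for every $0<\delta<\frac12\min\{\gamma,\mu\}$ there is $\rho>0$ such that
\[
J(u)\ge J(\bar u)+\delta\|u-\bar u\|_Q^2\qquad\text{for all }u\in\Uad\text{ with }\|u-\bar u\|_Q\le\rho .
\]
In particular, this holds whenever $u\in\Uad$ and $\|u-\bar u\|_{\U}\le\rho|\Omega|^{-1/2}$, and $\bar u$ is a strict local solution of \eqref{P}.
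\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:energy} and~\ref{lem:adjoint}, $\bar y$ and $\bar\phi$ belong to $X\cap L^6L^3$. So $g\in L^2(Q)$, and Lemma~\ref{lem:compact} applies with $a=\bar y$ and $b=\bar\phi$. By \eqref{eq:weighted}, the form $h\mapsto\HH(h,G_{\bar u}(\bar yh))$ is continuous on $L^2(Q)$. Hence \eqref{eq:trunc} extends \eqref{eq:SSC} to
\begin{equation}\label{eq:SSC2}
\HH\bigl(h,G_{\bar u}(\bar yh)\bigr)\ge\mu\|h\|_Q^2\qquad\text{for all }h\in\K .
\end{equation}

Suppose that the conclusion fails. Then there are $u_k\in\Uad$ with $0<\lambda_k:=\|u_k-\bar u\|_Q\to0$ and $J(u_k)<J(\bar u)+\delta\lambda_k^2$. Along a subsequence, $h_k:=(u_k-\bar u)/\lambda_k\rightharpoonup h$ in $L^2(Q)$. The limit satisfies $\|h\|_Q\le1$ and \eqref{eq:sign}. Put $z_k:=G_{u_k}(\bar yh_k)$ and $z:=G_{\bar u}(\bar yh)$. Dividing \eqref{eq:exact} by $\lambda_k^2/2$ gives
\begin{equation}\label{eq:contra}
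\frac{2}{\lambda_k}(g,h_k)_Q+\HH(h_k,z_k)<2\delta .
\end{equation}
The first term is nonnegative by \eqref{eq:VI}, and the second is bounded by \eqref{eq:weighted}. Thus $(g,h)_Q=\lim(g,h_k)_Q=0$. Since $gh\ge0$, we get $h\in\K$. Finally, \eqref{eq:contra}, Lemma~\ref{lem:compact} and \eqref{eq:SSC2} yield
\begin{align*}
2\delta\ge\liminf_{k\to\infty}\HH(h_k,z_k)&\ge\gamma+\|z\|_Q^2+2(h,\bar\phi z)_Q\\
&=\gamma\bigl(1-\|h\|_Q^2\bigr)+\HH(h,z)\\
&\ge\gamma\bigl(1-\|h\|_Q^2\bigr)+\mu\|h\|_Q^2\ \ge\ \min\{\gamma,\mu\}.
\end{align*}
This contradicts the choice of $\delta$.
\end{proof}

\begin{remark}\label{rem:high}
For $n\ge5$, Theorem~\ref{thm:sufficient} holds under the additional assumption $\bar y,\bar\phi\in L^3L^{2n}$. Indeed, by \eqref{eq:Lr} and Sobolev's inequality, $G_u$ and $G_u^*$ are bounded from $L^1L^2$ to $L^3L^{2n/(n-2)}$. Duality and interpolation give $G_u:L^{6/5}L^{2n/(n+1)}\to L^6L^{2n/(n-1)}$. The rest of the two proofs is unchanged, with these spaces in place of $L^{6/5}L^{3/2}$ and $L^6L^3$, and with $X:=L^3L^{2n}$.
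\end{remark}

\subsection{A counterexample for \texorpdfstring{$n\ge5$}{n >= 5}}

The following result is not needed for Theorem~\ref{thm:sufficient}. It shows that the restriction on $n$ cannot be removed. The idea is to make $\bar y$ large on one part of a small light cone and $\bar\phi$ large on the other, while their product stays small. The wave equation couples the two parts, but the first-order term does not detect this.

\begin{theorem}\label{thm:counter}
Let $n\ge5$, and let $\Omega$ and $\gamma>0$ be arbitrary. There are data $y_0,y_1,f,y_d,\alpha,\beta$ satisfying the standing assumptions such that $\bar u=0$ is stationary and satisfies \eqref{eq:SSC} for every $\mu>0$, but is not a local minimizer in the norm of $\U$.
\end{theorem}

\begin{proof}
Let $D:=\{(t,x):0<t<1-|x|\}$. We use the standard energy inequality in this cone. If $W$ has finite energy and zero Cauchy data on the base of $D$, and $c_1,c_2\in[0,1]$ are constants, then
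\begin{equation}\label{eq:cone}
\|W\|_{L^2(D)}\le C\,\|\ddot W+c_1\dot W-\Delta W-c_2W\|_{L^2(D)} .
\end{equation}
It is obtained by multiplying by $\dot W$, integrating over the sections of $D$, and applying Gr\"onwall's lemma.

\medskip
\noindent\textbf{Step 1: The data.}
Choose radii $r_k=c\,2^{-k}\le1$ and pairwise disjoint balls $B(\xi_k,2r_k)\subset\Omega$, $k\ge1$. Near $(0,\xi_k)$ we use the coordinates $(t',x'):=(t,x-\xi_k)/r_k$, and we put $s:=t'+x_1'$. Let $D_k$ be the set where $(t',x')\in D$; there $|s|\le1$. With $s_\pm:=\max\{\pm s,0\}$, define
\[
p_k(s):=s_--r_k^4s_+,\qquad q_k(s):=r_k^4s_--s_+ .
\]
These functions are $1$-Lipschitz, vanish at $0$, and satisfy $p_k(s)q_k(s)=r_k^4s^2$.

Fix $\chi\in C_c^\infty(B(0,2))$ with $\chi=1$ on $B(0,1)$. Take the Cauchy data at $t=0$ of the plane waves $r_k^{-1}p_k(s)$ and $kr_k^{-1}q_k(s)$, and multiply them by $\chi(x')$. Their squared norms in $H_0^1(\Omega)\times L^2(\Omega)$ are at most $Ck^2r_k^{n-4}$. This is summable because $n\ge5$, and the supports for different $k$ are disjoint. So each of the two families can be summed over $k$. Let $Y$ and $\Phi$ be the finite-energy solutions of the undamped homogeneous Dirichlet wave equation with the two resulting data. By \eqref{eq:cone},
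\[
Y=r_k^{-1}p_k(s),\qquad\Phi=kr_k^{-1}q_k(s)\qquad\text{in }D_k .
\]

Choose $\eta\in C_c^\infty([0,\infty))$ with $\eta=1$ on $[0,1]$, and set
\begin{gather*}
(y_0,y_1):=(Y(0),\dot Y(0)),\qquad\alpha:=0,\qquad\beta:=\mathbf 1_{\bigcup_kD_k},\\
f:=(\ddot\eta+\dot\eta)Y+(2\dot\eta+\eta)\dot Y,\qquad
y_d:=\eta Y-(\ddot\eta-\dot\eta)\Phi-(2\dot\eta-\eta)\dot\Phi .
\end{gather*}
The standing assumptions hold. By direct computation and Lemma~\ref{lem:adjoint}, the state and adjoint state of $\bar u=0$ are $\bar y=\eta Y$ and $\bar\phi=\eta\Phi$. Therefore
\begin{equation}\label{eq:g}
g=kr_k^2s^2\qquad\text{in }D_k .
\end{equation}
Thus $g>0$ a.e.\ on $\bigcup_kD_k$, while $\alpha=\beta=0$ elsewhere. It follows that $\bar u$ is stationary and $\CC(\bar u)=\{0\}$. So \eqref{eq:SSC} holds for every $\mu$.

\medskip
\noindent\textbf{Step 2: The nonnegative terms of the expansion.}
Let $v_k:=r_k\mathbf 1_{D_k}\in\Uad$, so that $\|v_k\|_{\U}\to0$. Put
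\[
\lambda_k:=\|v_k\|_Q=r_k|D_k|^{1/2},\qquad w_k:=G_{v_k}(\bar yv_k).
\]
By \eqref{eq:g}, $\int_Qgv_k\le kr_k\lambda_k^2\le C\lambda_k^2$. Next, $\bar yv_k=p_k(s)\mathbf 1_{D_k}$ is bounded by $1$, and $|x-\xi_k|\le r_k$ on $D_k$. For $F\in L^2(Q)$ and $\psi:=G_{v_k}^*F$, Hardy's inequality and Lemma~\ref{lem:adjoint} give
\[
|(w_k,F)_Q|\le\int_{D_k}|\psi|\le r_k|D_k|^{1/2}\Bigl\|\frac{\psi}{|x-\xi_k|}\Bigr\|_Q\le C\lambda_k\|\nabla\psi\|_Q\le C\lambda_k\|F\|_Q .
\]
Hence $\|w_k\|_Q\le C\lambda_k$, and \eqref{eq:exact} yields
\begin{equation}\label{eq:upper}
J(v_k)-J(0)\le C\lambda_k^2+\int_Q\bar\phi\,v_kw_k .
\end{equation}

\medskip
\noindent\textbf{Step 3: The indefinite term.}
In $D_k$, write $w_k=r_k^2Z_k(t',x')$. Dropping the primes, $Z_k$ has zero Cauchy data and solves
\[
\ddot Z_k+r_k\dot Z_k-\Delta Z_k-r_k^3Z_k=p_k(s)\qquad\text{in }D .
\]
We compare it with the solution of $\ddot Z-\Delta Z=s_-$ with zero Cauchy data, given by d'Alembert's formula:
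\[
Z(t,x)=\frac12\int_0^t\int_{x_1-(t-\tau)}^{x_1+(t-\tau)}(\tau+\zeta)_-\dd\zeta\dd\tau .
\]
The difference $Z_k-Z$ solves the same equation as $Z_k$, with right-hand side $-r_k^4s_+-r_k\dot Z+r_k^3Z=O(r_k)$. So $Z_k\to Z$ in $L^2(D)$ by \eqref{eq:cone}. Both $Z$ and $s_+$ are nonnegative in $D$, and both are positive where $|x_1|<t$. Consequently,
\[
\frac{1}{k\lambda_k^2}\int_Q\bar\phi\,v_kw_k=\frac1{|D|}\int_Dq_k(s)Z_k\ \longrightarrow\ -\frac1{|D|}\int_Ds_+Z<0 .
\]
By \eqref{eq:upper}, $(J(v_k)-J(0))/\lambda_k^2\to-\infty$. Thus $J(v_k)<J(0)$ for all large $k$, although $v_k\to0$ in $\U$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the standing assumptions of \cite{ED}, coercivity of the Hessian on the critical cone guarantees local optimality of stationary controls for all data if and only if $n\le4$. In that range the proof reduces to the identity \eqref{eq:exact} and Lemma~\ref{lem:compact}, and it gives quadratic growth in an $L^2(Q)$-neighborhood. The necessary conditions hold in every dimension. For $n\ge5$, the assumption $\bar y,\bar\phi\in L^3L^{2n}$ restores sufficiency; we do not claim that this assumption is optimal.

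\end{document}
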